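# Optimal Multi-view Co-expression Network Inference: A Phase Transition in the Cost of Noise Loadings

Claude

*Autonomous unpublished manuscript*

## Abstract

Gene co-expression networks are often inferred by pooling studies whose samples are correlated and noisy. In the model of Pandeva et al., each study is one data matrix whose $n$ samples are an unknown mixture of $k$ informative gene loadings and $n-k$ noise loadings. We determine, up to constant factors, how much such data is needed to recover a well-conditioned network of bounded degree. The answer depends on the network's *energy*, the sum of its squared partial correlations. When the energy is small compared with $n$, a study is worth $k^2/n$ clean independent samples. When it is large compared with $n$, the study is worth $k$ clean samples, so the noise costs only a constant factor and $k$ need not be known. The rate $k^2/n$ is attained in polynomial time. A low-degree lower bound indicates that the faster rate requires an exponential search in general.

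## 1 Introduction

Transcriptome compendia combine experiments from many laboratories, and a main reason to assemble them is to learn which genes act together. This information is summarized in a gene co-expression network (GCN), whose edges we take to be the nonzero off-diagonal entries of a sparse precision matrix $\Theta$.

The samples in a study share batches and experimental designs, and much of their variation is unrelated to the network. Pandeva et al. [15] therefore model study $d$ as $X_d=S_dA_d+Z_dB_d$. The columns of $S_d$ carry the network, those of $Z_d$ are isotropic noise, and the sample loadings $A_d,B_d$ are unknown. Their method, MVTLASSO, estimates $\Theta$ while trying to separate the two kinds of columns.

They prove that the distribution of $X_d$ identifies the parameters. However, each $X_d$ is observed once, and each new study brings a new mixing matrix. Identifiability thus leaves open whether the noise can actually be removed and how much data the network requires.

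This paper answers both questions, with three contributions.

1. We find the effective sample size of a collection of studies, with upper and lower bounds that match up to constants (Section 2.1). Noise can be removed once the energy of the network exceeds the size of the study. The difficulty of finding one edge therefore depends on the rest of the network, including parts disconnected from that edge.
2. We give a denoising method that has no noise bias, although it is fitted to the same data (Section 3). It aligns the column spans of two halves of the genome while ignoring which sample is which. This leaves an exact sign symmetry in the noise, which takes the place of sample splitting.
3. We give evidence that denoising is computationally hard, and show that the number of informative loadings must be known when the energy is low (Section 4).

Related work is discussed in Appendix A, and the proofs are in Appendices B and C.

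## 2 Co-Expression Inference from One Matrix per Study

We begin with the generative model and the class of networks.

**Definition 2.1.** We observe $D$ views $X_d\in\mathbb R^{p\times n_d}$ of the form
$$X_d=S_dA_d+Z_dB_d=Y_dM_d,\qquad Y_d=(S_d\mid Z_d),\quad M_d=(A_d^\top\mid B_d^\top)^\top ,$$
where:

1. the $k_d\ge1$ columns of $S_d$ are $\mathcal N(0,\Sigma)$ with $\Sigma=\Theta^{-1}$;
2. the $r_d=n_d-k_d\ge0$ columns of $Z_d$ are $\mathcal N(0,I_p)$;
3. all columns of $Y_1,\dots,Y_D$ are independent;
4. $M_d$ is an arbitrary invertible matrix, which may be random and may depend on $Y_1,\dots,Y_D$.

A centered multivariate $t$ vector is a Gaussian vector times a random scalar. These scalars and the noise variance can be absorbed into $M_d$. Definition 2.1 therefore contains the model of [15] with zero locations, the case simulated there, for any degrees of freedom $\nu$.

**Definition 2.2.** Let $\mathcal G(\Theta)$ be the graph of $\Theta$, and let $\rho_{ij}=-\Theta_{ij}/\sqrt{\Theta_{ii}\Theta_{jj}}$. Fix $s\ge1$ and $b\ge2$. The class $\mathcal C(\kappa,E)$ consists of all $\Theta$ such that:

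1. $b^{-1}I\preceq\Theta\preceq bI$, and $\mathcal G(\Theta)$ has maximum degree at most $s$;
2. $|\rho_{ij}|\ge\kappa$ on every edge;
3. the *energy* $\sum_{i<j}\rho_{ij}^2$ is at least $E$.

Throughout, the constants $c,C,p_0$ and their indexed versions depend only on $s$ and $b$. We assume
$$p\ge p_0,\qquad n_d\le p/2,\qquad \log D\le\sqrt p,\qquad 0<\kappa\le 1/2,\qquad 0\le E\le p/16 .$$

### 2.1 Recovery Guarantees

With $N$ clean independent samples, the graph can be recovered when $\kappa^2N$ is of order $\log p$, and not before [14, 21]. Our main result says that mixed studies behave like $N(E)$ clean samples, where
$$N(E)=\sum_{d:\;n_d\le E}k_d\;+\sum_{d:\;n_d>E}\frac{k_d^2}{n_d}. \tag{1}$$

**Theorem 2.1.** *There are $c,C>0$ such that the following hold.*

*(a) Suppose $\kappa^2N(cE)\ge C\log p$. There is an estimator that, for every $\Theta\in\mathcal C(\kappa,E)$, returns $\mathcal G(\Theta)$ with probability at least $1-1/p$, simultaneously for all mixing matrices. It uses the data only through the column spans of $X_1,\dots,X_D$.*

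*(b) Suppose $\kappa^2N(96E)\le10^{-3}\log p$. Then every estimator fails with probability at least $1/2$ for some $\Theta\in\mathcal C(\kappa,E)$ and some fixed orthogonal mixing matrices.*

In both parts the estimator may know $s,b,\kappa,E$ and the $k_d$.

For example, take one study with $n\asymp\sqrt p$ samples and fixed $\kappa$. Networks with a bounded number of edges require $k\asymp p^{1/4}\sqrt{\log p}$ informative loadings. For networks with at least $p^{2/3}$ edges, $k\asymp\log p$ suffices, as if the noise had been removed in advance.

**Corollary 2.1.** *Let the loadings follow centered multivariate $t$-distributions with $\nu$ degrees of freedom. Then Theorem 2.1(a) holds for every $\nu$. Theorem 2.1(b) holds in each of the following cases:*

1. *for every $\nu$ and every estimator that depends only on the column spans;*
2. *for every estimator, if $\nu$ is large enough in terms of the dimensions;*
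3. *for every $\nu$ and every estimator, if $E=0$ or $96E\ge\max_dn_d$.*

The first case covers maximizing a penalized likelihood over unrestricted mixing matrices, since remixing a view multiplies the profile likelihood of $\Theta$ by a constant.

## 3 Network Estimation

Let $\theta_j$ be column $j$ of $\Theta$, and let $\mathrm{nb}(j)\ni j$ be its support. Let $\mathcal T$ be the family of nonempty sets of at most $3s+3$ genes. We write $X_{d,T}$ for the rows of $X_d$ in $T$, and $X_{d,-T}$ for the other rows. Further, $X^+$ is the pseudoinverse, $\sigma_h$ is the $h$-th largest singular value, $\|\cdot\|$ is the operator norm, and $\operatorname{sym}Q=(Q+Q^\top)/2$. Put $J_d=\operatorname{diag}(I_{k_d},0_{r_d})$.

Our estimators use weighted covariances $\operatorname{sym}\sum_dY_{d,T}K_dY_{d,T}^\top$, with weights $K_d$ learned from the genes outside $T$. If $\mathrm{nb}(j)\subseteq T$, such a matrix maps $\theta_j$ approximately to $ae_j+t\theta_j$ (Lemma B.2), where
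$$a=\sum_d\operatorname{tr}(J_dK_d),\qquad t=\sum_d\operatorname{tr}\big((I-J_d)K_d\big). \tag{2}$$
Thus $a$ measures the retained signal and $t$ the leaked noise. A leak replaces $\Sigma$ by $\Sigma+(t/a)I$, whose inverse generally has a different graph. We need $t$ to be either known or small compared with $\kappa|a|$.

### 3.1 The Two-Step Procedure

The first step computes a symmetric matrix $\Gamma_T$ for each $T\in\mathcal T$, in one of two ways.

**Step 1, whitening version.** Set
$$\Gamma_T=\sum_d\frac{pk_d}{n_d}\left[X_{d,T}\big(X_{d,-T}^\top X_{d,-T}\big)^{-1}X_{d,T}^\top-\frac{r_d}{p-|T|-n_d-1}\,I\right]. \tag{3}$$

**Step 1, denoising version.** Fix $p$ bisections of the genes such that every pair of genes is separated by at least a third of them. Independent uniform bisections have this property with probability at least $1-p^2e^{-p/18}$, by Hoeffding's inequality. Deleting $T$ from a bisection leaves a *split* $(U,V)$.

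With the constants $L,\eta,c_1$ of Lemmas B.1 and B.4, put $\lambda=c_1E/(4L)$ and
$$\mathcal F_{U,V}=\big\{F\in(\eta\kappa\mathbb Z)^{U\times V}:\ \|F\|\le1,\ \|F\|_F^2\le E\big\}.$$
An element of this finite set is a guess at part of the network joining $U$ to $V$.

1. Let $P_{d,U}$ and $P_{d,V}$ be the orthogonal projections onto the column spans of $X_{d,U}$ and $X_{d,V}$. Define
$$Q_d(F)=p\,P_{d,U}FP_{d,V},\qquad \operatorname{score}(F)=\sum_d\sum_h\big(\sigma_h(Q_d(F))-\lambda\big)_+ .$$
2. For each split, maximize the score over $\mathcal F_{U,V}$, breaking ties in a fixed order. At the maximizer, let $R_d=\sum u_hv_h^\top$, summed over the singular pairs of $Q_d$ with $\sigma_h>\lambda$.
3. For the split with the largest score, set
$$\Gamma_T=\operatorname{sym}\sum_dp\,X_{d,T}X_{d,U}^+\,R_d\,\big(X_{d,T}X_{d,V}^+\big)^\top. \tag{4}$$

**Step 2.** For each gene $i$, minimize
$$\max_{T\in\mathcal T,\ T\supseteq\mathcal I}\ \max_{l\in T\setminus\{i\}}\big|(\Gamma_Tx)_l\big| \tag{5}$$
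over sets $\mathcal I\ni i$ with $|\mathcal I|\le s+1$ and vectors $x$ supported on $\mathcal I$ with $x_i=1$ and $\|x\|_\infty\le b^2$. Let $\hat x^{(i)}$ be a minimizer. Join $i$ to $j\ne i$ if $|\hat x^{(i)}_j|\ge\kappa/(2b)$.

Both (3) and (4) are unchanged when $X_d$ is replaced by $Y_d$, so the mixing plays no role.

The denoising version rests on the following symmetry. Changing the sign of a noise loading on $U$ alone preserves the distribution of the data and both column spans. The search over $F$ cannot see this change, but the loading's contribution to $t$ changes sign. For each split, the leak is therefore a sum of independently signed terms, however much the search overfits.

**Proposition 3.1.** *Let $N=\sum_dk_d^2/n_d$ and $\Theta\in\mathcal C(\kappa,0)$. If $\kappa^2N\ge C_1\log p$, the whitening version returns $\mathcal G(\Theta)$ with probability at least $1-1/p$.*

This version runs in polynomial time for fixed $s$, because Step 2 consists of $p^{O(s)}$ linear programs.

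**Proposition 3.2.** *Let $N=\sum_dk_d$ and $\Theta\in\mathcal C(\kappa,E)$, and suppose that $n_d\le cE$ for all $d$. If $\kappa^2N\ge C_1\log p$, the denoising version returns $\mathcal G(\Theta)$ with probability at least $1-1/p$. It does not use the $k_d$.*

In both cases the proof also gives $|\hat x_j^{(i)}-\Theta_{ij}/\Theta_{ii}|\le C\sqrt{\log p/N}$ for all $i,j$.

## 4 Results

### 4.1 The Computational Cost of Denoising

The classes $\mathcal C(\kappa,E)$ are nested, so Proposition 3.2 may be applied with $E=\max_dn_d/c$. The search then has size $\exp(O(\max_dn_d\log p/\kappa^2))$. Polynomials of a corresponding degree cannot even detect the network below the whitening threshold.

Let $\mathsf P$ be the law of the data when $\mathcal G(\Theta)$ is a uniformly random matching with $m$ edges, all variances are one, matched genes have correlation $\kappa$, and the $M_d$ are independent Haar orthogonal matrices. The energy is $m\kappa^2$. Let $\mathsf Q$ be the law of the data when $\Theta=I$.

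**Theorem 4.1.** *Let $0<\alpha<1$, $p^\alpha\ge32$ and $m\le p^{1-\alpha}$. Suppose that*
$$\kappa^2\sum_d\frac{k_d^2}{n_d}\le\frac{\alpha\log p}{24},\qquad \ell\le\frac{\alpha\,\min_dn_d\,\log p}{24\kappa^2}.$$
*Then every polynomial $f$ of degree at most $\ell$ in the data satisfies*
$$(\mathbb E_{\mathsf P}f-\mathbb E_{\mathsf Q}f)^2\le32\,p^{-\alpha}\operatorname{Var}_{\mathsf Q}f .$$

In the regime of Proposition 3.2, an efficient recovery algorithm would give an efficient test (Remark C.1). Theorem 4.1 is therefore evidence that recovery is hard, in the sense of the low-degree method [11]. It is not a proof of hardness, and the method has known exceptions [10].

For one study, the required number $k$ of informative loadings has the following order.

| Energy | Unlimited computation | Polynomial time |
|---|---|---|
| $E<n/96$ | $\sqrt{n\log p}/\kappa$ | $\sqrt{n\log p}/\kappa$ |
| $n/c\le E\le\kappa^2\lfloor p^{1-\alpha}\rfloor$ | $\log p/\kappa^2$ | $\sqrt{n\log p}/\kappa$ suffices, with a low-degree barrier below it |

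**Remark 4.1.** Prior knowledge of part of the network removes the search. Suppose we are given one bisection $(U,V)$ and one fixed $F\in\mathcal F_{U,V}$ with $\langle F,\Sigma_{UV}\rangle\ge2c_1E$. Deleting $T$ changes this inner product by at most $(3s+3)b$, which is at most $c_1E$ for small $c$. The proof of Proposition 3.2 then applies with this single candidate, and gives the rate $\sum_dk_d$ in polynomial time.

### 4.2 Unknown Number of Gene Loadings

Pandeva et al. [15] name the choice of $k_d$ as an open difficulty. At high energy, Proposition 3.2 makes the choice unnecessary. At low energy, the data may be unable to make it.

**Proposition 4.1.** *Let $D=1$, $s\ge2$, $n\to\infty$ and $k=o(n)$. There are $\Theta_1,\Theta_2\in\mathcal C(1/63,0)$ with different graphs and the following property. Under Haar orthogonal mixing, the total variation distance between the model with $k$ loadings from $\Theta_1$ and the model with $2k$ loadings from $\Theta_2$ tends to zero.*

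This holds even when $k^2/n\gg\log p$, where either graph is recoverable once the number of loadings is given.

## 5 Discussion

A mixed study is worth $k^2/n$ or $k$ clean samples, according to whether the energy of the network is small or large compared with $n$. This supports the premise of MVTLASSO that noise should be removed jointly with learning the network, and it identifies when doing so helps. The dependence between genes is enough to separate signal from noise. Our estimators make no use of non-Gaussianity.

The analysis assumes centered loadings, bounded degree and a bounded condition number, and it locates the transition only up to constants. For fixed $\nu$ and intermediate energy, we have not excluded gains from estimators that use more than the column spans. It is also open whether efficient denoising is possible when the number of edges is proportional to $p$, a case outside Theorem 4.1.

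## References

[1] A. Auddy and M. Yuan. Large-dimensional independent component analysis: statistical optimality and computational tractability. *Ann. Statist.*, 2025.

[2] A. Bandeira, J. Banks, D. Kunisky, C. Moore and A. Wein. Spectral planting and the hardness of refuting cuts, colorability, and communities in random graphs. *COLT*, 2021.

[3] J. Banks, C. Moore, R. Vershynin, N. Verzelen and J. Xu. Information-theoretic bounds and phase transitions in clustering, sparse PCA, and submatrix localization. *IEEE Trans. Inf. Theory*, 2018.

[4] F. Blöchl, A. Kowarsch and F. Theis. Second-order source separation based on prior knowledge realized in a graph model. *LVA/ICA*, 2010.

[5] T. Cai, W. Liu and X. Luo. A constrained $\ell_1$ minimization approach to sparse precision matrix estimation. *JASA*, 2011.

[6] K. Davidson and S. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces I*, 2001.

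[7] M. Finegold and M. Drton. Robust graphical modeling of gene networks using classical and alternative $t$-distributions. *Ann. Appl. Stat.*, 2011.

[8] C. Franks, R. Oliveira, A. Ramachandran and M. Walter. Near optimal sample complexity for matrix and tensor normal models via geodesic convexity. arXiv:2110.07583.

[9] W. Hoeffding. Probability inequalities for sums of bounded random variables. *JASA*, 1963.

[10] H. Jia and A. Vijayaraghavan. Low-degree method fails to predict robust subspace recovery. arXiv:2603.02594.

[11] D. Kunisky, A. Wein and A. Bandeira. Notes on computational hardness of hypothesis testing: predictions using the low-degree likelihood ratio. arXiv:1907.11636.

[12] P.-L. Loh and M. Wainwright. High-dimensional regression with noisy and missing data: provable guarantees with nonconvexity. *Ann. Statist.*, 2012.

[13] J. Miettinen, E. Nitzan, S. Vorobyov and E. Ollila. Graph signal processing meets blind source separation. *IEEE Trans. Signal Process.*, 2021.

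[14] S. Misra, M. Vuffray and A. Lokhov. Information theoretic optimal learning of Gaussian graphical models. *COLT*, 2020.

[15] T. Pandeva, M. Jonker, L. Hamoen, J. Mooij and P. Forré. Robust multi-view co-expression network inference. arXiv:2409.19991.

[16] M. Rudelson and R. Vershynin. Hanson–Wright inequality and sub-Gaussian concentration. *Electron. Commun. Probab.*, 2013.

[17] R. Shah, B. Frot, G.-A. Thanei and N. Meinshausen. RSVP-graphs: fast high-dimensional covariance matrix estimation under latent confounding. arXiv:1811.01076.

[18] M. Shin, J. Lim and S. Park. Graph estimation based on neighborhood selection for matrix-variate data. arXiv:2507.04711.

[19] O. Stegle, C. Lippert, J. Mooij, N. Lawrence and K. Borgwardt. Efficient inference in matrix-variate Gaussian models with iid observation noise. *NeurIPS*, 2011.

[20] R. Wang and J. Hu. Matching Gaussian databases with unknown geometry: from database alignment to graph alignment. arXiv:2612.35029.

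[21] W. Wang, M. Wainwright and K. Ramchandran. Information-theoretic bounds on model selection for Gaussian Markov random fields. *ISIT*, 2010.

[22] S. Zhou. Gemini: graph estimation with matrix variate normal instances. *Ann. Statist.*, 2014.

## A Related Work

*Correlated samples.* MVTLASSO [15] builds on TLASSO [7] and the Kronecker graphical lasso [19]. When $k_d=n_d$ and the mixing is fixed, a view is matrix normal. Guarantees for that case appear in [22] and [18] under spectral conditions on the sample covariance, and in [8] for unstructured factors. Shah et al. [17] estimate a covariance from the projection onto the span of the samples. They observe that this is invariant to mixing and to elliptical tails, and we use the same invariance. Formula (3) is a leave-out variant of their statistic, with a noise correction in the spirit of [12]. These guarantees do not cover noise loadings mixed into the samples, which are what produce the two regimes in (1).

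*Source separation.* Statistical and computational limits of ICA with independent observations are given in [1]. Separating sources through $X^\top FX$ for a *known* graph $F$ is the idea of graph decorrelation [4, 13]. Here $F$ has to be learned from the same matrix, and the residual noise has to be controlled at the scale of the weakest edge. In database alignment, Wang and Hu [20] also search over pairings of rows and score the resulting cross-products. Their unknown is a rotation between databases, and they find a cost of learning it.

*Techniques.* Step 2 combines an $\ell_\infty$ criterion as in [5] with the idea of testing a neighborhood against its supersets [14]. Hiding one edge is the standard construction for graphical model lower bounds [21]. Bounding posterior overlaps by a second moment follows [3], and the determinant expansion used for Theorem 4.1 appears in [2].

## B Recovery

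The standard facts (D1)–(D4) are stated in Appendix D. Since the estimators are invariant, we take $X_d=Y_d$.

Fix $T\in\mathcal T$, and call an event *negligible* if its probability is $O(p^{-3s-5})$. As $|\mathcal T|\le p^{3s+3}$, we may discard a bounded number of negligible events for each $T$ at a total cost of at most $1/p$.

**Lemma B.1.** *There is $L=L(b)\ge1$ with the following property. If $U$ is a set of $q\ge\max(p/3,\,3n_d/2)$ genes, then with probability at least $1-2e^{-p}$,*
$$(p/L)\,I\preceq Y_{d,U}^\top Y_{d,U}\preceq Lp\,I .$$

*Proof.* By (D2), $\|Y_{d,U}\|\le C_0\sqrt p$ except with probability $e^{-p}$. For a unit vector $x$, the vector $Y_{d,U}x\in\mathbb R^q$ is Gaussian with covariance at least $I/b$. Bounding its density gives $\Pr(\|Y_{d,U}x\|_2\le2\varepsilon\sqrt p)\le(C\varepsilon)^q$.

The unit sphere has an $(\varepsilon/C_0)$-net with at most $(3C_0/\varepsilon)^{2q/3}$ points. The union bound over it is $(C'\varepsilon^{1/3})^q$, which is at most $e^{-p}$ for a small constant $\varepsilon$. Outside these events, the least singular value is at least $\varepsilon\sqrt p$. ∎

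Since $\log D\le\sqrt p$, the failure of Lemma B.1 for any view or split that we use is negligible.

**Lemma B.2.** *Let $\omega_d\in[0,1]$ and $N\ge\log p$ be deterministic, with $\sum_d\omega_d^2k_d\le N$. Let $K_1,\dots,K_D$ be functions of $(Y_{d,-T})_{d\le D}$. Define $a,t$ by (2), and put $\Gamma=\operatorname{sym}\sum_dY_{d,T}K_dY_{d,T}^\top$. Outside a negligible event, the conditions*
$$\|K_d\|\le L\omega_d\ \text{ for all }d,\qquad\sum_d\|K_d\|_F^2\le2L^2N \tag{6}$$
*imply that, for every $j$ with $\mathrm{nb}(j)\subseteq T$,*
$$\|(\Gamma-tI)\theta_j-ae_j\|_\infty\le C\sqrt{N\log p}.$$

*Proof.* We may replace $K_d$ by $\operatorname{sym}K_d$. Fix $j$ as in the statement and $l\in T$. Put $\zeta_d=\theta_j^\top S_d$. Since $\Sigma\theta_j=e_j$, this row vector is independent of $S_{d,-j}$, and its entries have variance $\Theta_{jj}$.

Row $l$ of $S_d$ equals $g_d+\mathbf 1_{\{l=j\}}\zeta_d/\Theta_{jj}$. Here $g_d$ is a function of $S_{d,-j}$, with independent centered Gaussian entries of variance at most $b$. Hence
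$$(\Gamma\theta_j)_l=\sum_d\big(g_d+\mathbf 1_{\{l=j\}}\zeta_d/\Theta_{jj},\ Z_{d,l}\big)\,K_d\,\big(\zeta_d,\ \theta_j^\top Z_d\big)^\top .$$

Condition on all $S_{d,-j}$ and $Z_{d,-T}$. This fixes $K_d$ and $g_d$, and leaves the law of $(\zeta_d,Z_{d,T})_d$ unchanged. The vector $\theta_j^\top Z_d$ involves only $Z_{d,T}$. The display is therefore a quadratic form plus a linear form in Gaussian variables, with mean $\mathbf 1_{\{l=j\}}a+\Theta_{lj}t$.

Take $u=(3s+5)\log p$. By (D1) and (6), the quadratic form is within $C(\sqrt{Nu}+u)$ of its mean, except with probability $2e^{-u}$. The linear form is centered Gaussian with variance at most $C\sum_d\omega_d^2\|g_d\|_2^2$. By (D1) again, this variance is at most $C(N+u)$ outside a negligible event. Since $u\le CN$, the claim follows. ∎

**Lemma B.3.** *Suppose that for every $T\in\mathcal T$ there is a number $a_T$ with $|a_T|\ge a_0>0$ such that*
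$$\|\Gamma_T\theta_j-a_Te_j\|_\infty\le\xi\quad\text{whenever }\mathrm{nb}(j)\subseteq T .$$
*Then $|\hat x_j^{(i)}-\Theta_{ij}/\Theta_{ii}|\le C\xi/a_0$ for all $i,j$. If this bound is below $\kappa/(2b)$, Step 2 returns $\mathcal G(\Theta)$.*

*Proof.* The pair $(\mathrm{nb}(i),\theta_i/\Theta_{ii})$ is feasible in (5), with value at most $b\xi$. The minimizer $(\mathcal I,\hat x)$ therefore has value at most $b\xi$.

Take $T=\mathcal I\cup\mathrm{nb}(i)\cup\mathrm{nb}(j)$, and put $y=(\Gamma_T\hat x)_i$. For $h\in\{i,j\}$, symmetry gives $\hat x^\top(\Gamma_T\theta_h)=\theta_h^\top(\Gamma_T\hat x)$. Both $\hat x$ and $\theta_h$ have bounded $\ell_1$ norm, so
$$a_T\hat x_h=\Theta_{ih}\,y+O(\xi).$$
The case $h=i$ gives $y=a_T/\Theta_{ii}+O(\xi)$, and the case $h=j$ then gives the bound. Finally, $|\Theta_{ij}|/\Theta_{ii}\ge\kappa/b$ on every edge. ∎

**Proof of Proposition 3.1.** Put $\omega_d=k_d/n_d$ and $K_d=p\omega_d(Y_{d,-T}^\top Y_{d,-T})^{-1}$. We have $\sum_d\omega_d^2n_d=\sum_d\omega_dk_d=N$, so Lemma B.1 gives (6) and $a\ge N/L$. The matrix (3) equals $\Gamma-t_0I$, where
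$$t_0=\sum_d\frac{p\omega_dr_d}{p-|T|-n_d-1}.$$
It remains to compare $t$ with $t_0$. Views with $r_d=0$ contribute to neither.

By block inversion, the noise block of $(Y_{d,-T}^\top Y_{d,-T})^{-1}$ is $(G_d^\top G_d)^{-1}$. Here $G_d$ holds the coordinates of $Z_{d,-T}$ in an orthonormal basis of the orthogonal complement of the span of $S_{d,-T}$. The $G_d$ are independent standard Gaussian matrices of size $(p-|T|-k_d)\times r_d$. Thus
$$t=\sum_dp\omega_d\sum_{h\le r_d}\sigma_h(G_d)^{-2},$$
and $\mathbb Et=t_0$ by (D3).

Define $\tilde t$ by replacing each $\sigma_h$ with $\max(\sigma_h,\sqrt p/12)$. Each $G_d$ has at least $p/3$ more rows than columns. By (D2), its least singular value is below $\sqrt p/12$ with probability at most $e^{-p/288}$. So $t=\tilde t$ outside a negligible event. By (D3), $\operatorname{tr}(G_d^\top G_d)^{-1}$ has bounded second moment, and Cauchy–Schwarz gives $|\mathbb E\tilde t-t_0|\le CpDe^{-p/576}\le1$.

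The vector of singular values is 1-Lipschitz in the Frobenius norm. The squared Lipschitz constant of $\tilde t$ is therefore at most $C\sum_dp^2\omega_d^2r_d/p^3\le CN$. By (D2), $|t-t_0|\le C\sqrt{N\log p}$ outside a negligible event. Lemmas B.2 and B.3 finish the proof. ∎

We turn to the denoising version. From here on $N=\sum_dk_d$ and $n_d\le cE$. In particular $E\ge1/c$, so we can make $E$ larger than any given constant by choosing $c$ small.

**Lemma B.4.** *There are $\eta,c_1,E_0>0$ such that, if $E\ge E_0$, some split $(U,V)$ and some $F\in\mathcal F_{U,V}$ satisfy $\langle F,\Sigma_{UV}\rangle\ge c_1E$.*

*Proof.* Regress gene $i$ on the other genes. The coefficients are $-\Theta_{ij}/\Theta_{ii}$, and the explained variance is $\Sigma_{ii}-1/\Theta_{ii}$. Using $(\Theta\Sigma)_{ii}=1$ and $\Sigma\succeq I/b$, we get
$$-\sum_{j\sim i}\Theta_{ij}\Sigma_{ij}=\Theta_{ii}\Sigma_{ii}-1\ge b^{-2}\sum_{j\sim i}\Theta_{ij}^2 ,$$
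where $j\sim i$ denotes adjacency. By Cauchy–Schwarz, $\sum_{j\sim i}\Sigma_{ij}^2\ge b^{-6}\sum_{j\sim i}\rho_{ij}^2$.

Choose $\lceil E/\kappa^2\rceil$ non-isolated genes, or all of them if there are fewer. In either case, the sum of $\sum_{j\sim i}\rho_{ij}^2$ over the chosen genes $i$ is at least $E$. At most $2sE/\kappa^2$ edges meet these genes. Give edge $ij$ the weight $\Sigma_{ij}^2$, so that their total weight is at least $E/(2b^6)$.

The edges meeting $T$ have total weight at most $(3s+3)b^2$, which is at most $E/(4b^6)$ for large $E_0$. Discard them. By averaging, some split cuts a set of the remaining edges with total weight $w\ge E/(12b^6)$.

Let $F_0$ equal $\Sigma_{UV}$ on these edges and zero elsewhere. Put $\beta=1/(4sb^4)$. The matrix $\beta\sqrt{E/w}\,F_0$ has squared Frobenius norm at most $E$, and its absolute row and column sums are at most one. Round its entries toward zero to multiples of $\eta\kappa$. Both properties persist, so the result $F$ lies in $\mathcal F_{U,V}$. Moreover,
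$$\langle F,\Sigma_{UV}\rangle\ge\beta\sqrt{Ew}-\eta\kappa\sqrt{2sE/\kappa^2}\,\sqrt w .$$
Take $\eta=\beta/(2\sqrt{2s})$ and $c_1=\beta/(8b^3)$. ∎

Define
$$W_d(F)=Y_{d,U}^\top FY_{d,V},\qquad \Xi_d(F)=W_d(F)-\langle F,\Sigma_{UV}\rangle J_d .$$
Since $U$ and $V$ are disjoint, $\mathbb E\,\Xi_d(F)=0$. Dropping the index $d$ denotes the direct sum over all views. We write $\|\cdot\|_{(N)}$ for the sum of the $N$ largest singular values.

**Lemma B.5.** *Let $\delta=c_1/(8L^2)$. If $c$ is small enough and $C_1$ is large enough, then outside a negligible event, $\|\Xi(F)\|_{(N)}\le\delta EN$ for all splits and all $F\in\mathcal F_{U,V}$.*

*Proof.* The norm is the maximum of $\sum_d\operatorname{tr}(O_d^\top\Xi_d(F)O_d')$ over integers $0\le h_d\le n_d$ with sum $N$ and matrices $O_d,O_d'\in\mathbb R^{n_d\times h_d}$ of operator norm at most one.

For fixed arguments this is a centered Gaussian quadratic form. Its matrix $\bigoplus_dF\otimes O_dO_d'^\top$ has operator norm at most one and squared Frobenius norm at most $EN$. By (D1), the form is at most $C(\sqrt{ENu}+u)$ in absolute value, except with probability $2e^{-u}$.

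We now count the arguments.

- There are $p$ splits.
- The integer matrix $F/(\eta\kappa)$ has absolute entry sum at most $E/(\eta\kappa)^2$. Hence $|\mathcal F_{U,V}|\le p^{3E/(\eta\kappa)^2}$.
- Since $D\le N$, there are at most $4^N$ choices of $(h_d)$.
- Each of the tuples $(O_d)$ and $(O_d')$ ranges over the unit ball of a normed space of dimension $\sum_dn_dh_d\le cEN$. This ball has a $1/4$-net of size at most $9^{cEN}$. By bilinearity, the supremum is at most twice the maximum over the two nets.

Using $cE\ge1$ and $\log p\le\kappa^2N/C_1$, the logarithm of the total count is at most $(4/(\eta^2C_1)+6c)EN$. Let $u$ be this quantity plus $(3s+5)\log p$. Then $u/(EN)$ is as small as we wish for small $c$ and large $C_1$. A union bound proves the lemma. ∎

For each split, let $K_d=p\,Y_{d,U}^+R_d(Y_{d,V}^+)^\top$. For the selected split, (4) is the matrix $\Gamma$ of Lemma B.2, and its weights depend only on genes outside $T$.

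**Lemma B.6.** *Outside a negligible event, every split satisfies $|t|\le C\|K\|_F\sqrt{\log p}$.*

*Proof.* Fix a split. Let $\Delta_d$ be a diagonal matrix whose first $k_d$ entries are one and whose other entries are independent uniform signs. Replace each $Y_{d,U}$ by $Y_{d,U}\Delta_d$, keeping all other rows. The entries of the $Z_d$ are independent, symmetric and independent of the $S_d$, so the joint law of the data is unchanged.

The projections $P_{d,U}$ and $P_{d,V}$ do not change. Neither do the maximizing $F$ and the matrices $R_d$. However, $Y_{d,U}^+$ becomes $\Delta_dY_{d,U}^+$, so $K_d$ becomes $\Delta_dK_d$. It follows that $(t,\|K\|_F)$ has the same law as
$$\Big(\sum_d\sum_{h>k_d}(\Delta_d)_{hh}(K_d)_{hh},\ \|K\|_F\Big).$$
Hoeffding's inequality, applied conditionally on the data, gives $\Pr(|t|>\sqrt{2u}\,\|K\|_F)\le2e^{-u}$. Take $u=(3s+6)\log p$ and a union bound over the splits. ∎

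**Proof of Proposition 3.2.** We work on the events of Lemmas B.1, B.5 and B.6. We have
$$Q_d=p\,(Y_{d,U}^+)^\top W_dY_{d,V}^+,\qquad W_d=p^{-1}Y_{d,U}^\top Q_dY_{d,V}.$$
Consequently, for all $F$ and $h$,
$$L^{-1}\sigma_h(W(F))\le\sigma_h(Q(F))\le L\,\sigma_h(W(F)). \tag{7}$$

*Size of the weights.* The matrix $W(F)-\Xi(F)$ has rank at most $N$. Weyl's inequality gives
$$\sigma_{2N}(Q(F))\le L\,\sigma_N(\Xi(F))\le L\delta E<\lambda .$$
Thus $\operatorname{rank}K\le2N$. Also $\|K\|\le L$, so (6) holds with $\omega_d=1$.

*Retained signal.* Let $v$ be the maximum of $|\langle F,\Sigma_{UV}\rangle|$ over all splits and candidates. By Lemma B.4, $v\ge c_1E$. For a candidate attaining $v$, (7) gives
$$\operatorname{score}(F)\ge\|Q(F)\|_{(N)}-\lambda N\ge\frac{(v-\delta E)N}{L}-\lambda N\ge\frac{vN}{2L}.$$
The selected candidate $\hat F$ scores at least as much. On the other hand,
$$\operatorname{score}(\hat F)\le\langle R,Q(\hat F)\rangle=\langle K,W(\hat F)\rangle=a\langle\hat F,\Sigma_{UV}\rangle+\langle K,\Xi(\hat F)\rangle .$$
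Since $\|K\|\le L$ and $\operatorname{rank}K\le2N$, the last term is at most $2L\delta EN\le vN/(4L)$. Therefore $|a|\ge N/(4L)$.

*Conclusion.* Lemma B.6 gives $|t|\le C\sqrt{N\log p}$. By Lemma B.2, the hypothesis of Lemma B.3 holds with $\xi=C\sqrt{N\log p}$ and $a_0=N/(4L)$. The resulting error is below $\kappa/(2b)$ when $C_1$ is large. ∎

**Proof of Theorem 2.1(a).** One of the two sums defining $N(cE)$ is at least $N(cE)/2$. If it is the first, apply Proposition 3.2 to the views with $n_d\le cE$. Otherwise apply Proposition 3.1 to the remaining views. Take $C=2C_1$. ∎

## C Lower Bounds

Suppose that $\Sigma=I+H$ and that a view is mixed by a Haar orthogonal matrix $O$. Given $O$, the view is Gaussian with covariance $I+H\otimes\Pi$, where $\Pi=O^\top JO$ is a uniformly random projection of rank $k$ in $\mathbb R^n$.

For symmetric $\Lambda$ with $\|\Lambda\|<1$, let $\mathcal L_\Lambda$ be the density of $\mathcal N(0,I+\Lambda)$ relative to $\mathcal N(0,I)$. Write $\mathbb E_0$ for expectation under $\mathcal N(0,I)$. Gaussian integration gives
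$$\mathbb E_0\,\mathcal L_\Lambda\mathcal L_{\Lambda'}=\det(I-\Lambda\Lambda')^{-1/2}. \tag{8}$$
Put $\Omega=\operatorname{tr}(\Pi\Pi')$. The eigenvalues of $\Pi\Pi'$ lie in $[0,1]$, and $(1-x)^{-1/2}\le e^x$ on $[0,1/2]$. So for $\|H\|\le1/2$,
$$\mathbb E_0\,\mathcal L_{H\otimes\Pi}\mathcal L_{H\otimes\Pi'}\le\exp\big(\|H\|_F^2\,\Omega\big). \tag{9}$$

**Lemma C.1.** *If $\Pi,\Pi'$ are independent and uniform, and $0\le x\le n/12$, then $\mathbb Ee^{x\Omega}\le\exp(6xk^2/n)$.*

*Proof.* The variable $\Omega$ has the law of the squared Frobenius norm of a $k\times k$ corner of $O$. Write a standard Gaussian $n\times n$ matrix as $G=O(G^\top G)^{1/2}$, with independent factors. Then $\mathbb E[G\mid O]=\gamma O$, where $n\gamma=\mathbb E\operatorname{tr}(G^\top G)^{1/2}$.

We have $\mathbb E\operatorname{tr}G^\top G=n^2$ and $\mathbb E\operatorname{tr}(G^\top G)^2\le3n^3$. Hölder's inequality gives $n^2\le(n\gamma)^{2/3}(3n^3)^{1/3}$, that is, $\gamma^2\ge n/3$. Jensen's inequality, applied to the corner of $G$, now gives
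$$\mathbb Ee^{x\Omega}\le(1-2x/\gamma^2)^{-k^2/2}\le e^{6xk^2/n}.\qquad∎$$

The next lemma shows that a network of low energy does little to locate the signal subspace, even if the network is known.

**Lemma C.2.** *Let $n\ge48$, $\|H\|\le1/2$ and $\|H\|_F^2\le n/24$. Observe a Gaussian array with covariance $I+H\otimes\Pi_0$, where $\Pi_0$ is uniform. Let $\Pi,\Pi'$ be conditionally independent draws from the posterior of $\Pi_0$. Then*
$$\log\mathbb Ee^{2\kappa^2\Omega}\le216\,\kappa^2k^2/n .$$

*Proof.* Let $\mathbb E_*$ denote the average over independent uniform projections, with the data held fixed. Put
$$\bar{\mathcal L}=\mathbb E_*\mathcal L_{H\otimes\Pi},\qquad \mathcal Z_u=\mathbb E_*\big[\mathcal L_{H\otimes\Pi}\mathcal L_{H\otimes\Pi'}\mathbf 1_{\{\Omega\ge u\}}\big].$$
Since $\mathcal Z_u\le\bar{\mathcal L}^2$, the posterior draws satisfy
$$\Pr(\Omega\ge u)=\mathbb E_0[\mathcal Z_u/\bar{\mathcal L}]\le\mathbb E_0\sqrt{\mathcal Z_u}\le\big(\mathbb E_*e^{n\Omega/24}\mathbf 1_{\{\Omega\ge u\}}\big)^{1/2}\le e^{k^2/4-nu/48}.$$
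Here we used (9), and then Lemma C.1 with $x=n/12$.

So $\Omega$ is stochastically dominated by $12k^2/n$ plus an exponential variable of mean $48/n$. As $96\kappa^2/n\le1/2$, the logarithmic moment is at most $24\kappa^2k^2/n+192\kappa^2/n$. ∎

**Proof of Theorem 2.1(b).** Give all genes unit variance. Fix $\lceil4E\rceil$ disjoint *background* pairs, each with correlation $1/2$. Their energy is at least $E$, and their matrix $H$ satisfies $\|H\|_F^2\le2E+1/2$.

Among the other genes, fix $\lceil p/5\rceil$ disjoint candidate pairs. Under hypothesis $e$, candidate $e$ has correlation $\kappa$, and there are no further correlations. These hypotheses lie in $\mathcal C(\kappa,E)$ and have distinct graphs. Let $\mathsf P_{e,d}$ be the law of view $d$ under independent Haar mixing, and let $\mathsf P_{0,d}$ be its law with the background alone.

Revealing the unmixed loadings gives, for every view,
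$$\mathrm{KL}(\mathsf P_{e,d}\,\|\,\mathsf P_{0,d})\le-\tfrac12k_d\log(1-\kappa^2)\le\kappa^2k_d. \tag{10}$$
If $n_d<48$, this is at most $48\kappa^2k_d^2/n_d$.

Now suppose that $n_d>96E$ and $n_d\ge48$, so that $\|H\|_F^2\le n_d/24$. The rows outside $e$ have the same law under both hypotheses, and only the background rows carry information about the projection. Condition on the rows outside $e$. Under $\mathsf P_{0,d}$, the two remaining rows are standard Gaussian. Under $\mathsf P_{e,d}$, they are a posterior mixture of Gaussians with covariance $I+H_e\otimes\Pi$, where $\|H_e\|_F^2=2\kappa^2$.

Apply the chain rule, the inequality $\mathrm{KL}\le\log(1+\chi^2)$, (9) and Jensen's inequality. With $\Omega$ as in Lemma C.2, we obtain
$$\mathrm{KL}(\mathsf P_{e,d}\,\|\,\mathsf P_{0,d})\le\log\mathbb Ee^{2\kappa^2\Omega}\le216\,\kappa^2k_d^2/n_d .$$

The sum over all views is at most $216\kappa^2N(96E)\le0.216\log p$. By (D4), the average error probability is at least $3/5$ for large $p$. Some hypothesis and some fixed orthogonal matrices have error at least this average. ∎

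**Proof of Corollary 2.1.** Part (a) holds because the random scales are absorbed into $M_d$. We treat the three cases of part (b) in turn.

1. The column spans have the same law for $t$ and for Gaussian loadings.
2. As $\nu\to\infty$, the $t$ model converges to the Gaussian model in total variation. By linear equivariance, the convergence is uniform in $\Sigma$ and the mixing. The preceding proof gave error at least $3/5$.
3. If $96E\ge\max_dn_d$, only (10) is needed, and it survives random rescaling. If $E=0$, there is no background, and we mix by uniform permutation matrices instead. The $t$ data are then obtained from the mixed Gaussian data by multiplying the columns by independent, identically distributed scalars. By (9), the divergence of a view is at most $\log\mathbb Ee^{2\kappa^2\Omega}$, where $\Omega$ is now hypergeometric with mean $k_d^2/n_d$. Comparison with the binomial [9] bounds this by $(e^{2\kappa^2}-1)k_d^2/n_d\le3\kappa^2k_d^2/n_d$. Apply (D4). ∎

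**Proof of Theorem 4.1.** Let $\mathcal L^{\le\ell}$ be the projection of $d\mathsf P/d\mathsf Q$ onto the polynomials of degree at most $\ell$ in $L^2(\mathsf Q)$. By Cauchy–Schwarz, it suffices to show that $\mathbb E_0(\mathcal L^{\le\ell})^2\le1+32p^{-\alpha}$.

The Ornstein–Uhlenbeck operator with correlation $\sqrt z$ maps $\mathcal L_\Lambda$ to $\mathcal L_{z\Lambda}$, and multiplies the Hermite component of degree $j$ by $z^{j/2}$. By (8), $\mathbb E_0(\mathcal L^{\le\ell})^2$ is therefore the expected sum of the coefficients of order at most $\ell/2$ in the power series
$$\Phi(z)=\exp\Big(\sum_{j\ge1}\frac{z^j}{2j}\operatorname{tr}\big((HH')^j\big)\sum_d\operatorname{tr}\big((\Pi_d\Pi_d')^j\big)\Big).$$
Here $H,H'$ are $\kappa$ times the adjacency matrices of two independent random matchings, and all projections are independent and uniform.

The union of the matchings consists of paths and cycles, where a common edge counts as a cycle. Let $2h$ be the number of vertices on cycles. The matrix $HH'$ is nilpotent on each path, so $0\le\operatorname{tr}((HH')^j)\le2h\kappa^{2j}$. Also $0\le\operatorname{tr}((\Pi_d\Pi_d')^j)\le\Omega_d$. For any $z\in(0,1]$, the sum of coefficients is thus at most
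$$z^{-\ell/2}\Phi(z)\le z^{-\ell/2}\exp\Big(2z\kappa^2h\sum_d\Omega_d\Big).$$
If $h=0$, the sum equals one.

For $h\ge1$, put $h_0=\min_dn_d/(24\kappa^2)$ and $z=\min(1,h_0/h)$. Then $z^{-\ell/2}\le e^{\ell h/(2h_0)}\le p^{\alpha h/2}$. By Lemma C.1, the expectation of the exponential over the projections is at most $\exp(12\kappa^2h\sum_dk_d^2/n_d)\le p^{\alpha h/2}$.

The vertices on cycles are the endpoints of $h$ edges of the first matching, and the second matching pairs them among themselves. Any $j$ given disjoint pairs belong to the second matching with probability at most $(8m/p^2)^j$. Hence
$$\Pr(h=j)\le\binom mj(2j-1)!!\,(8m/p^2)^j\le(16p^{-2\alpha})^j .$$
Altogether, $\mathbb E_0(\mathcal L^{\le\ell})^2\le1+\sum_{j\ge1}(16p^{-\alpha})^j\le1+32p^{-\alpha}$. ∎

**Remark C.1.** Assume the conditions of Proposition 3.2 with $E=m\kappa^2$. Given a proposed matching with $m$ edges, orient its edges and let $F$ be $\kappa$ times the resulting adjacency matrix. The proof of Lemma B.5 applies to these at most $p^{2m}$ matrices. With high probability, $\|\bigoplus_dX_d^\top FX_d\|_{(N)}$ is therefore at most $\delta EN$ for all of them under $\mathsf Q$, and at least $(1-\delta)EN$ for the true matching under $\mathsf P$. So a recovered graph can be turned into a test in polynomial time.

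**Proof of Proposition 4.1.** Let $\Sigma_1$ be the identity except on the first three genes, where $(\Sigma_1)_{ij}=4^{-|i-j|}$. Let $\Sigma_2=(\Sigma_1+I)/2$ and $\Theta_i=\Sigma_i^{-1}$. The graph of $\Theta_1$ is a path. The graph of $\Theta_2$ is a triangle, whose smallest partial correlation is $1/63$. Both matrices lie in $\mathcal C(1/63,0)$.

Under Haar mixing, the law of the first three rows given their Gram matrix is the same in both models. The other rows are independent standard Gaussians. In model $i$, the Gram matrix has the law of $\Psi+\Psi_i$, where $\Psi$ is a standard $3\times3$ Wishart matrix with $n-2k$ degrees of freedom. The independent term $\Psi_i$ has entrywise variance $O(k)$. In both models its mean is the leading $3\times 3$ block of $k(\Sigma_1+I)$.

The density of $(\Psi-\mathbb E\Psi)/\sqrt n$ converges pointwise to a nondegenerate Gaussian density, and hence in $L^1$ by Scheffé's lemma. Meanwhile $(\Psi_i-\mathbb E\Psi_i)/\sqrt n\to0$ in probability. Since translation is continuous in $L^1$, the two Gram matrices, with the same centering and scaling, converge in total variation to the same law. ∎

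## D Probability Tools: Background

**(D1) Hanson–Wright inequality** [16]. Let $g$ be a centered Gaussian vector with covariance at most $bI$, and let $Q$ be a fixed matrix. With probability at least $1-2e^{-u}$,
$$|g^\top Qg-\mathbb Eg^\top Qg|\le Cb\big(\|Q\|_F\sqrt u+\|Q\|u\big).$$

**(D2) Gaussian concentration** [6]. A 1-Lipschitz function of a standard Gaussian vector differs from its mean by more than $u$ with probability at most $2e^{-u^2/2}$. For a standard Gaussian $q\times r$ matrix $G$ with $q\ge r$, each of the events $\sigma_1(G)>\sqrt q+\sqrt r+u$ and $\sigma_r(G)<\sqrt q-\sqrt r-u$ has probability at most $e^{-u^2/2}$.

**(D3) Inverse Wishart matrices.** For the same $G$, each diagonal entry of $(G^\top G)^{-1}$ is the reciprocal of a $\chi^2_{q-r+1}$ variable. If $q-r\ge4$, its mean is $1/(q-r-1)$ and its second moment is $1/((q-r-1)(q-r-3))$.

**(D4) Fano's inequality.** Suppose that $q\ge2$ distributions each have Kullback–Leibler divergence at most $x$ from a common distribution. Then every rule for identifying them has average error probability at least $1-(x+\log2)/\log q$.
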